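# Samples That Queries Cannot Replace: Distribution-free Testing and Learning of Definable Classes over $\mathbb{R}^n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Patel [9] showed that a distribution-free tester for halfspaces over $\mathbb{R}^n$ needs $\Omega(n/\log n)$ samples, whatever finite number of queries it is allowed. We study the same question for classes over $\mathbb{R}^n$ that are definable in an o-minimal structure. These include all semialgebraic classes and all ReLU or sigmoid networks of fixed architecture.

We show that the number of samples is governed by the number $d$ of real parameters, and not by the VC dimension. With finitely many queries, every such class can be PAC learned and tested with $O(d/\epsilon)$ samples. If the parameters are identifiable, then learning needs $\Omega(d/\epsilon)$ samples and testing needs $\Omega(\sqrt d/\epsilon)$, and the square root can be attained. If $O(d/\log d)$ analytic pieces of the decision boundary determine the parameters to first order, then testing also needs $\Omega(d/\epsilon)$ samples. We obtain tight bounds for halfspaces and, for $n\ge2$, for polynomial threshold functions, intersections of at most $2^n$ halfspaces, and fully connected sigmoid networks of any depth with widths at least two.

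## 1 Introduction

Learning a class from random examples takes a number of samples at least proportional to its VC dimension [13]. Membership queries do not remove this bound if samples and queries are counted together [21]. The two resources are very different, however. A query only evaluates the function, while a sample requires access to real data. It is therefore natural to ask how many samples remain necessary once queries are free.

The same question arises in *distribution-free testing*, introduced by Goldreich, Goldwasser and Ron [17]. Here an algorithm can query a function $f$ and sample from an unknown distribution $\mathcal D$. It must decide whether $f$ belongs to a class $\mathfrak C$ or is $\epsilon$-far from $\mathfrak C$ under $\mathcal D$. A central problem is to find out when this is cheaper than learning. We write $\mathsf{Learn}(\mathfrak C,\epsilon)$ and $\mathsf{Test}(\mathfrak C,\epsilon)$ for the least number of samples that suffices for each task, given an arbitrary finite query budget.

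Little is known about these quantities. Eisenberg and Rivest [14] proved an $\Omega(1/\epsilon)$ bound on $\mathsf{Learn}$ for many geometric classes. Chen and Patel [9] proved $\mathsf{Test}=\Omega(n/\log n)$ for halfspaces over $\mathbb{R}^n$ and constant $\epsilon$. They suggested that a bound of $\tilde\Omega(n\ell)$ should hold for intersections of $\ell$ halfspaces, and asked how samples and queries compare in other testing problems. More is known for testers that make no queries. Blais, Ferreira Pinto and Harms [3] gave nearly tight bounds for several geometric classes. Chen, Ferreira Pinto, Harms, Patel and Servedio [8] recently obtained the tight bound $\Theta(n/\epsilon)$ for halfspaces.

**Our contribution.** We address both questions for *definable* classes. These are the families $f_\theta:\mathbb{R}^n\to\{\pm1\}$ described by one formula in an o-minimal structure, for example a formula built from polynomials, exponentials, inequalities and quantifiers (see Section 2). Throughout, $d\ge 1$ and $0<\epsilon\le 1/10$. The constants hidden in the statements below are absolute. The lower bounds apply to adaptive algorithms with two-sided error.

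Our first result is that queries bring the number of samples down to the number of parameters.

**Theorem 1.1.** *Let $\mathfrak C=\{f_\theta:\theta\in\Theta\}$ be a definable class with $\Theta\subseteq\mathbb{R}^d$. Then $\mathsf{Learn}(\mathfrak C,\epsilon)$ and $\mathsf{Test}(\mathfrak C,\epsilon)$ are $O(d/\epsilon)$. If $f_\theta(x)$ is determined by $x$ and the signs of $s$ definable functions of $(\theta,x)$ that are affine in $\theta$, then $\mathrm{poly}(d,s,1/\epsilon)$ queries suffice.*

The VC dimension can be much larger than $d$. It can be $\Omega(d^2)$ for sigmoid networks [19], and it can grow linearly with depth for ReLU networks with a given number of parameters [2]. For intersections of $\ell\ge2$ halfspaces in dimension $n\geq 4$ it is $\Theta(n\ell\log\ell)$ [11].

Call a definable family $(f_\theta)_{\theta\in\Theta}$ *identifiable with $d$ parameters* if $\Theta\subseteq\mathbb{R}^d$ is nonempty and open, and distinct parameters give functions that differ on a set of positive Lebesgue measure.

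**Theorem 1.2.** *Suppose $\mathfrak C$ has finite VC dimension and contains an identifiable family with $d$ parameters. Then*
$$\mathsf{Learn}(\mathfrak C,\epsilon)=\Omega(d/\epsilon)\qquad\text{and}\qquad \mathsf{Test}(\mathfrak C,\epsilon)=\Omega(\sqrt d/\epsilon).$$
*For every $d$ there is such a class with $\mathsf{Test}(\mathfrak C,\epsilon)=O(\sqrt d/\epsilon)$.*

Consider any infinite definable class whose distinct members differ on sets of positive measure. Both theorems apply to it with the same $d$ (see Section 2). So learning takes $\Theta(d/\epsilon)$ samples, and for constant $\epsilon$ testing is at most quadratically cheaper. Some condition of this kind is needed: indicators of single points of $\mathbb{R}^n$ have $n$ parameters but are learnable from $O(1/\epsilon)$ samples.

Our main lower bound shows that testing saves only a constant factor when few boundary pieces account for all the parameters.

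**Definition 1.1. (Analytic pieces)** *Let $(f_\theta)_{\theta\in\Theta}$ be a definable family with $\Theta$ open, and let $\theta_0\in\Theta$. An* analytic piece *at $\theta_0$ consists of a point $x_0$ and a definable real-analytic function $P$ on a neighborhood of $(\theta_0,x_0)$ such that*
$$P(\theta_0,x_0)=0,\qquad \nabla_xP(\theta_0,x_0)\ne0,\qquad f_\theta(x)=\mathrm{sgn}\,P(\theta,x)\ \text{ wherever }P\ne 0.$$
*Its* span *is the linear span of the vectors $\nabla_\theta P(\theta_0,x)$, where $x$ ranges over the zeros of $P(\theta_0,\cdot)$ in a sufficiently small neighborhood of $x_0$. The* rank *of a collection of pieces at $\theta_0$ is the dimension of the sum of their spans.*

**Theorem 1.3.** *Suppose $\mathfrak C$ has finite VC dimension and contains a definable family with a collection of $p$ analytic pieces of rank $d$ at some $\theta_0$. Then*
$$\mathsf{Test}(\mathfrak C,\epsilon)=\Omega\big(p^{-2p/d}\cdot d/\epsilon\big),$$
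*which is $\Omega(d/\epsilon)$ when $p\log p=O(d)$. If $p=1$, then for every $\gamma>0$, no algorithm with $d$ samples and a finite query budget distinguishes members of $\mathfrak C$ from $(1/2-\gamma)$-far functions with advantage $\gamma$.*

**Corollary 1.1.** *For each of the following classes over $\mathbb{R}^n$, both $\mathsf{Learn}$ and $\mathsf{Test}$ are $\Theta(d/\epsilon)$.*

1. *Halfspaces, with $d=n$. For $n\ge2$, polynomial threshold functions of degree $t\geq 1$, with $d=\binom{n+t}{t}$.*
2. *Any identifiable family $\mathrm{sgn}\,P(\theta,\cdot)$ with $d$ parameters, where $P$ is a polynomial and each $P(\theta,\cdot)$ is irreducible over $\mathbb{R}$.*
3. *Intersections of $\ell$ halfspaces, for $n\ge2$ and $\ell\le2^n$, with $d=n\ell$.*
4. *Signs of fully connected $\tanh$ networks of any fixed architecture in which $n$ and all hidden widths are at least two, with $d$ the number of weights and biases.*
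5. *Signs of fully connected ReLU networks with $L$ hidden layers of width $n$, for $n\ge4$ and $1\le L\le2^n$, with $d=Ln^2$.*

Item 1 removes the logarithmic loss in the bound of [9] for $\mathbb{R}^n$. Item 3 gives a tight form of the bound suggested there, in the range $\ell\le 2^n$.

All our results concern the domain $\mathbb{R}^n$. Our learner is improper, and we make no claim about running time. Outside the affine case of Theorem 1.1, its query budget is finite but not explicit.

### 1.1 Proof Overview

To prove the testing lower bounds, we take a random $f_\theta$, place many points at tiny random distances from its boundary, and label them at random. The result is far from the class. Yet any few of the points can be fitted by a slight shift of $\theta$, which barely changes the distribution of $\theta$. A shift of this kind also underlies the sample-based bound of [8].

The difficulty lies in the queries. A few samples may pin down other boundary points, and the function must look like a member of the class near all of them. For halfspaces these points form a linear span, and [9, Lemma 3.2] uses linear algebra to glue halfspaces along the spans. For a general family we have no description of these points.

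Our construction does not need one. We say that a set $B$ of support points *claims* a point $z$ if fitting $B$ forces the label of $z$, while a much smaller displacement of any one member of $B$ would allow the opposite label. The hard function follows the claims. We show that each query is likely to be claimed by a subset of the samples, and by no other set. The first fact uses a random choice of scale. The second uses the randomness of the unseen points.

For the upper bound we turn $O(d/\epsilon)$ samples into a finite list of partial functions. One of them is never wrong and is defined on most of $\mathcal D$. The list comes from the vertical decomposition of Chazelle, Edelsbrunner, Guibas and Sharir [7]; see [1, 10] for o-minimal versions, [15] for the affine case, and [18] for a related compression scheme. The list may be so long that selecting from it with samples is too expensive. We instead use queries to resolve conflicts between its members. This step combines weighted majority [20] with an idea of Bshouty, Goldman, Hancock and Matar [6], who use membership queries to make each mistake more informative.

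## 2 Preliminaries

**Notation.** Norms are Euclidean, and $\mathrm{sgn}(0)=1$. For a vector $t$ and an index set $B$, we write $t_B=(t_i)_{i\in B}$.

**Testing and learning.** Let $\mathrm{dist}_{\mathcal D}(f,g)=\Pr_{x\sim\mathcal D}[f(x)\ne g(x)]$. We say $f$ is $\epsilon$-far from $\mathfrak C$ if $\mathrm{dist}_{\mathcal D}(f,g)\ge\epsilon$ for all $g\in\mathfrak C$.

**Definition 2.1.** *A* tester *accepts every $f\in\mathfrak C$ and rejects every $\epsilon$-far $f$, each with probability at least $2/3$, for every $\mathcal D$. A* learner*, given $f\in\mathfrak C$ and any $\mathcal D$, outputs $h$ with $\mathrm{dist}_{\mathcal D}(f,h)\le\epsilon$ with probability at least $2/3$. Each draws at most $k$ samples from $\mathcal D$ and makes at most $q$ adaptive queries to $f$. The finite bound $q$ may depend on $\mathfrak C$ and $\epsilon$, but not on the input.*

Samples are unlabeled, since they can be queried. All functions and distributions are Borel. The queries and predictions of an algorithm are Borel functions of its random seed and of what it has seen.

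**Definable sets.** We fix an o-minimal expansion of the real field. Examples are the semialgebraic sets and the sets definable with the exponential function [22]. A family $(f_\theta)_{\theta\in\Theta}$ is *definable* if the map $(\theta,x)\mapsto f_\theta(x)$ is. We use the following standard facts [12].

- **(O1)** Definable sets are Borel. They are closed under Boolean operations, products and projections.
- **(O2)** For each definable family of subsets of $\mathbb{R}$, there is a finite bound on the number of boundary points of its members.
- **(O3)** Any finitely many definable sets admit a compatible cylindrical $C^1$ cell decomposition. Cells and their nonempty fibers are connected. A cell of dimension $d$ is definably homeomorphic to an open subset of $\mathbb{R}^d$.
- **(O4)** A definable family of nonempty sets has a definable choice function. A definable equivalence relation has a definable set of representatives.
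- **(O5)** A definable class has finite VC dimension.

Suppose the distinct members of an infinite definable class differ on sets of positive measure. By (O4), choose one parameter for each member, and let $d$ be the dimension of the resulting set. By (O3), this set injects definably into $\mathbb{R}^d$, and any of its $d$-dimensional cells gives an identifiable family. This justifies the remark after Theorem 1.2.

## 3 Warm-Up: A Lower Bound for Learning

### 3.1 Preparation

We track the boundary of $f_\theta$ through the points where it crosses fixed lines. Let $(f_\theta)_{\theta\in\Theta}$ be a definable family with $\Theta\subseteq\mathbb{R}^m$ open.

**Definition 3.1. (Probe)** *A* probe *at $\theta_0$ is a pair $(c,\tau)$, where $c:\mathbb{R}\to\mathbb{R}^n$ is affine and injective, and $\tau$ is a definable real-valued $C^1$ function near $\theta_0$. We require that, for some $\kappa>0$,*
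$$f_\theta\big(c(\tau(\theta)+s)\big)=\mathrm{sgn}(s)\qquad\text{whenever }\|\theta-\theta_0\|<\kappa\text{ and }0<|s|<\kappa. \tag{3.1}$$
*Probes are* independent *if their gradients $\nabla\tau(\theta_0)$ are linearly independent.*

**Lemma 3.1.** *An identifiable family with $d$ parameters has $d$ independent probes at some $\theta_0$.*

*Proof.* Suppose we have $r<d$ independent probes at some parameter. They remain independent probes at all nearby parameters. After a local definable $C^1$ change of coordinates, we may assume that $\Theta$ is an open box on which $\tau_i(\theta)=\theta_i$ for $i\le r$. Write $\theta=(u,s)$ with $s=\theta_d$. It suffices to find a probe, anywhere in this box, with $\partial\tau/\partial s\ne0$.

Take a $C^1$ cell decomposition in the coordinates $(u,x,s)$ that is compatible with the two sets on which $f_{(u,s)}(x)=\pm1$. Over each open cell $E$ in the coordinates $(u,x)$, the decomposition has finitely many graphs $s=g(u,x)$. Call such a graph a *wall* if it lies in the domain of $f$, and $f$ takes opposite values on the cells just above and just below it.

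Suppose a wall has $\partial g/\partial x_l\ne0$ at some $(u_0,x_0)$. Near $\theta_0=(u_0,g(u_0,x_0))$, the equation $g(u,x_0+te_l)=s$ has a definable $C^1$ solution $t=\tau(u,s)$, and $\partial\tau/\partial s\ne0$. The line $c(t)=x_0+te_l$ crosses the wall at $t=\tau(u,s)$. After reversing its direction if necessary, we have the required probe.

Otherwise $\nabla_xg\equiv0$ on every wall. By Fubini's theorem, we can fix $u$ in the projection of the box so that $(u,x)$ lies in an open cell for almost every $x$. Each wall function is constant on the connected fiber $\{x:(u,x)\in E\}$. Let $I$ be an open interval of admissible values of $s$ that avoids these finitely many constants. For almost every $x$, the map $s\mapsto f_{(u,s)}(x)$ is constant on $I$ apart from finitely many points. By Fubini's theorem again, $f_{(u,s)}=f_{(u,s')}$ almost everywhere for some distinct $s,s'\in I$. This contradicts identifiability. ∎

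**Charts.** Fix probes $(c_i,\tau_i)_{i\in[M]}$ at $\theta_0$. For each independent $B\subseteq[M]$, append coordinate functions to $\tau_B$ to obtain a map $\Psi_B$ into $\mathbb{R}^m$ with invertible derivative at $\theta_0$. Choose an open ball $U$ around $\theta_0$ and a constant $K\ge1$ with two properties:

- Condition (3.1) holds for all the probes and all $\theta\in U$.
- Each $\Psi_B$ is a $K$-bi-Lipschitz diffeomorphism from $U$ onto an open set.

Let $\mu$ be the uniform distribution on the concentric ball of half the radius.

**Lemma 3.2.** *For all sufficiently small $v\in\mathbb{R}^m$ and all $\theta\in\mathrm{supp}(\mu)$, the point $\theta'=\Psi_B^{-1}(\Psi_B(\theta)+v)$ is defined and satisfies $\|\theta'-\theta\|\le K\|v\|$. If $\theta\sim\mu$, the law of $\theta'$ tends to $\mu$ in total variation as $v\to0$.*

*Proof.* The compact set $\Psi_B(\mathrm{supp}(\mu))$ lies inside the open set $\Psi_B(U)$, and $\Psi_B^{-1}$ is $K$-Lipschitz. This gives the first statement. The second holds because $\Psi_B(\theta)$ has a density, and translation is continuous in $L^1$. ∎

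### 3.2 The Stability Lemma

An algorithm that knows some crossing points exactly still cannot detect a tiny motion that preserves them.

**Lemma 3.3. (Stability Lemma)** *There is a constant $C$, depending only on the family and the charts, with the following property. Let $B$ be independent, $0<\rho\le1$ and $\theta\sim\mu$. Suppose an algorithm is given $\tau_B(\theta)$ and makes $q$ queries to $f_\theta$. Then with probability at least $1-C2^q\rho$, each of its queries $z$ satisfies*
$$f_\phi(z)=f_\theta(z)\quad\text{for all }\phi\in U\text{ with }\tau_B(\phi)=\tau_B(\theta)\text{ and }\|\phi-\theta\|\le\rho.$$

*Proof.* Put $a=m-|B|$. If $a=0$, then $\phi=\theta$ and there is nothing to prove.

We first note that if $P$ ranges over a definable family of subsets of a bounded region of $\mathbb{R}^a$, then
$$\mathrm{vol}\big((P+[-K\rho,K\rho]^a)\setminus P\big)=O(\rho) \tag{3.2}$$
uniformly over the family. To see this, thicken $P$ one coordinate at a time. The intermediate sets form a definable family, with $\rho$ as an additional parameter. By (O2), their intersections with axis-parallel lines have boundedly many boundary points. Each step therefore adds length $O(\rho)$ on every line in its direction, and (3.2) follows from Fubini's theorem.

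Now fix the seed and write $\Psi_B(\theta)=(t,u)$, where $t=\tau_B(\theta)$. Given $t$, the algorithm is a decision tree with fewer than $2^q$ possible queries. For each such query $z$ and each $b\in\{\pm1\}$, let
$$P_{t,z,b}=\big\{u':(t,u')\in\Psi_B(U),\ f_{\Psi_B^{-1}(t,u')}(z)=b\big\}.$$
If the conclusion fails, then $u$ lies in the set in (3.2) for one of these $P_{t,z,b}$. So for each $t$ the failing values of $u$ have volume $O(2^q\rho)$. The lemma follows because $\Psi_B(\theta)$ has bounded density and bounded support. ∎

### 3.3 The Lower Bound for Learning

*Proof of the learning bound in Theorem 1.2.* Take $d$ independent probes from Lemma 3.1 and a small $\eta>0$. Draw $\theta\sim\mu$ and a uniform $y\in\{\pm1\}^d$. Put $x_i=c_i(\tau_i(\theta)+\eta y_i)$, so that $f_\theta(x_i)=y_i$. The distribution $\mathcal D$ selects each $x_i$ with probability $10\epsilon/d$, and otherwise selects the origin.

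Consider a learner with $k$ samples and $q$ queries. Let $Z$ be the fraction of the $x_i$ that its output mislabels. Success implies $Z\le0.1$, so $\mathbb E[Z]\le \frac23\cdot0.1+\frac13=0.4$.

Fix the seed and the selections made by the sampling oracle. Let $B$ be the set of selected indices, and fix $y_B$. The output is now a function $h_\theta$ of $\theta$.

For $i\notin B$, let $\theta'=\Psi_{[d]}^{-1}(\Psi_{[d]}(\theta)+\eta y_ie_i)$. Then $x_i=c_i(\tau_i(\theta'))$ and $\tau_B(\theta')=\tau_B(\theta)$. Let $\eta\to0$. By the Stability Lemma, $h_{\theta'}=h_\theta$ with probability $1-o(1)$. By Lemma 3.2, the pair $(\theta',y_i)$ is $o(1)$-close to a pair of independent variables. Since $h_{\theta'}(x_i)$ depends only on $\theta'$, we get $\Pr[h_\theta(x_i)\ne y_i]\ge1/2-o(1)$.

As $\mathbb E|B|\le10\epsilon k$, it follows that $0.4\ge\frac12(1-10\epsilon k/d)$. Hence $k\ge d/(50\epsilon)$. ∎

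## 4 Testing with Few Samples

Both testing lower bounds follow from the next lemma.

**Lemma 4.1. (Gluing Lemma)** *Suppose $\mathfrak C$ has finite VC dimension and contains a definable family with a finite list of probes at $\theta_0$. Suppose that $k$ probes drawn from the list, uniformly and with replacement, are independent with probability at least $1-\alpha$. Then for every $q$ and every $\gamma>0$, there are distributions $\mathsf{YES}$ and $\mathsf{NO}$ over pairs $(f,\mathcal D)$ such that:*

1. *Under $\mathsf{YES}$, we always have $f\in\mathfrak C$.*
2. *Under $\mathsf{NO}$, $f$ is $(1/2-\gamma)$-far from $\mathfrak C$ with probability at least $1-\gamma$.*
3. *For every algorithm with at most $k$ samples and $q$ queries, the acceptance probabilities under $\mathsf{YES}$ and $\mathsf{NO}$ differ by at most $\alpha+\gamma$.*

### 4.1 The Two Distributions

**Choice of parameters.** We choose the parameters in the following order.

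1. Repeat all probes equally often, until the length $M$ of the list satisfies $(M+1)^{\mathrm{VC}(\mathfrak C)}e^{-2\gamma^2M}\le\gamma/2$. This does not change $\alpha$.
2. Fix the charts, $U$, $K$ and $\mu$ for this list, and put $R=K\sqrt k+1$. Let $\mathcal B$ be the collection of independent subsets of $[M]$ of size at most $k$, including $\emptyset$.
3. Fix a positive integer $J\ge q2^{k+2}/\gamma$.
4. Let $\beta>0$ be sufficiently small, and put $\eta=\beta^{J+1}$.

Below, $o(1)$ refers to $\beta\to0$ and is uniform over algorithms.

**The distribution $\mathsf{YES}$.** Draw $\theta\sim\mu$ and a uniform $y\in\{\pm1\}^M$. The function is $f_\theta$. A sample is $c_i(\tau_i(\theta)+\eta y_i)$ for a uniform $i\in[M]$.

**The distribution $\mathsf{NO}$.** Independently draw $\theta\sim\mu$ and uniform $y\in\{\pm1\}^M$, $\xi\in[-1,1]^M$ and $j\in[J]$. Put
$$\sigma=\beta^j,\qquad t_i=\tau_i(\theta)+\sigma\xi_i,\qquad x_i=c_i(t_i+\eta y_i),\qquad W=\{\phi:\|\phi-\theta\|\le R\sigma\}.$$
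For small $\beta$ we have $W\subseteq U$. The points $x_i$ are almost surely distinct. A sample is $x_i$ for a uniform $i\in[M]$. It remains to define the function.

**Definition 4.1. (Claiming a point)** *A set $A\in\mathcal B$* claims *$z\in\mathbb{R}^n$ with label $b$ if both of the following hold.*

- *(i) Every $\phi\in W$ with $\tau_A(\phi)=t_A$ has $f_\phi(z)=b$.*
- *(ii) For each $i\in A$ there is a $\phi\in W$ with*
$$\tau_{A\setminus\{i\}}(\phi)=t_{A\setminus\{i\}},\qquad|\tau_i(\phi)-t_i|\le\beta\sigma,\qquad f_\phi(z)\ne b.$$

Set $F(x_i)=y_i$ for all $i$. At any other point $z$, set $F(z)=1$ if some set claims $z$ with label $1$, and $F(z)=-1$ otherwise. The function $F$ is definable, jointly with the random choices, and so is Borel.

**Lemma 4.2.** *With probability at least $1-\gamma$, the function $F$ is $(1/2-\gamma)$-far from $\mathfrak C$.*

*Proof.* Given $\theta$ and $j$, the points $x_i$ are determined by the vector $\xi+(\eta/\sigma)y$. Since $\eta/\sigma\le\beta$, for every $y$ this vector is within $M\beta$ of uniform on $[-1,1]^M$ in total variation. Up to an error of $o(1)$, we may therefore treat $y$ as independent of the points.

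By the Sauer–Shelah lemma, $\mathfrak C$ induces at most $(M+1)^{\mathrm{VC}(\mathfrak C)}$ labelings of the points. By Hoeffding's inequality, each agrees with $y$ on more than $(1/2+\gamma)M$ points with probability at most $e^{-2\gamma^2M}$. A union bound finishes the proof. ∎

### 4.2 The Simulation

Fix an algorithm, its seed, the vector $y$, and the sequence of sampled indices. Let $B$ be the set of these indices. Assume that $B\in\mathcal B$, which fails with probability at most $\alpha$.

In the $\mathsf{NO}$ experiment, define
$$\theta^*=\Psi_B^{-1}\big(\Psi_B(\theta)+(\sigma\xi_B,0)\big).$$
Then $\tau_B(\theta^*)=t_B$. So the algorithm receives exactly the samples it would receive in the $\mathsf{YES}$ experiment with parameter $\theta^*$. Lemma 3.2 gives two more facts.

- The law of $(\theta^*,j)$ is within $o(1)$ of the product of $\mu$ and the uniform distribution on $[J]$.
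- We have $\|\theta^*-\theta\|\le(R-1)\sigma$. Hence
$$\{\phi:\|\phi-\theta^*\|\le\sigma\}\subseteq W\subseteq\{\phi:\|\phi-\theta^*\|\le2R\sigma\}. \tag{4.1}$$

Let $Q$ be the set of queries that the algorithm makes on these samples *when it is answered by $f_{\theta^*}$*. We show that $F$ is likely to agree with $f_{\theta^*}$ on $Q$.

**Lemma 4.3.** *With probability at least $1-\gamma/2-o(1)$, every $z\in Q$ is claimed with label $f_{\theta^*}(z)$ by some subset of $B$.*

*Proof.* For $z\in Q$ and $A\subseteq B$, let
$$r(z,A)=\inf\big\{\|\phi-\theta^*\|:\ \phi\in U,\ \tau_A(\phi)=\tau_A(\theta^*),\ f_\phi(z)\ne f_{\theta^*}(z)\big\},$$
with $\inf\emptyset=\infty$. There are at most $q2^k$ such numbers. They are functions of $\theta^*$ alone, because $\eta$ does not depend on $j$.

Apply the Stability Lemma with $\rho=3R\beta$. With probability $1-o(1)$, it gives $r(z,B)>2R\sigma$ for all $z\in Q$.

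When $\beta<1/(2RK)$, each real number lies in at most two of the $J$ intervals $[\beta^{j+1}/K,\,2R\beta^j]$. Since $j$ is nearly independent of $\theta^*$, with probability at least $1-2q2^k/J-o(1)$ none of the numbers $r(z,A)$ lies in $[\beta\sigma/K,\,2R\sigma]$. By the choice of $J$, we have $2q2^k/J\le\gamma/2$.

Suppose both events occur, and fix $z\in Q$. Let $A\subseteq B$ be inclusion-minimal with $r(z,A)>2R\sigma$. By (4.1), $A$ satisfies condition (i) with $b=f_{\theta^*}(z)$.

Now let $i\in A$. Minimality and the second event give $r(z,A\setminus\{i\})<\beta\sigma/K$. So some $\phi$ within distance $\beta\sigma/K$ of $\theta^*$ has $\tau_{A\setminus\{i\}}(\phi)=t_{A\setminus\{i\}}$ and $f_\phi(z)\ne b$. It lies in $W$ by (4.1). It satisfies $|\tau_i(\phi)-t_i|\le\beta\sigma$ because $\tau_i$ is $K$-Lipschitz. Thus condition (ii) holds. ∎

**Lemma 4.4.** *With probability $1-o(1)$, no $z\in Q$ is claimed by a set $A\not\subseteq B$, and no $z\in Q$ equals an $x_i$ with $i\notin B$.*

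*Proof.* Fix $i\notin B$ and condition on all random choices except $\xi_i$. This fixes $\theta^*$, $Q$ and $W$, while $t_i$ remains uniform on an interval of length $2\sigma$. In particular, $x_i\in Q$ has probability zero.

Fix also $z\in Q$, a label $b$, and a set $A\in\mathcal B$ that contains $i$. Consider
$$P=\big\{\tau_i(\phi):\ \phi\in W,\ \tau_{A\setminus\{i\}}(\phi)=t_{A\setminus\{i\}},\ f_\phi(z)\ne b\big\}.$$
This set does not depend on $\xi_i$. It belongs to a definable family indexed by $(\theta,\sigma,t_{A\setminus\{i\}},z)$. By (O2), it has at most $C'$ boundary points, where $C'$ depends on neither $\beta$ nor the algorithm.

If $A$ claims $z$ with label $b$, then $t_i\notin P$ by (i), while $t_i$ is within $\beta\sigma$ of a point of $P$ by (ii). So $t_i$ is within $\beta\sigma$ of a boundary point of $P$. This has probability at most $C'\beta$. A union bound over $i$, $z$, $b$ and $A$ proves the lemma. ∎

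*Proof of the Gluing Lemma.* Item 1 is immediate, and item 2 is Lemma 4.2.

For item 3, suppose the events of Lemmas 4.3 and 4.4 occur, and let $z\in Q$. If $z=x_i$, then $i\in B$, and $F(z)=y_i=f_{\theta^*}(z)$ by (3.1). Otherwise, $z$ is claimed by at least one set, and only by subsets of $B$. Taking $\phi=\theta^*$ in (i) shows that every such claim has label $f_{\theta^*}(z)$. So again $F(z)=f_{\theta^*}(z)$.

By induction on the queries, the algorithm runs identically on $F$ and on $f_{\theta^*}$. The law of $\theta^*$ is within $o(1)$ of $\mu$. Averaging over the fixed choices, the two acceptance probabilities differ by at most $\alpha+\gamma/2+o(1)$. This is at most $\alpha+\gamma$ for small $\beta$. ∎

### 4.3 Proofs of the Testing Lower Bounds

We first obtain the dependence on $\epsilon$ by the usual dilution argument.

**Corollary 4.1.** *If the hypotheses of the Gluing Lemma hold with $\alpha\le0.2$, then $\mathsf{Test}(\mathfrak C,\epsilon)\ge(k+1)/(40\epsilon)$.*

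*Proof.* Suppose a tester uses $k'<(k+1)/(40\epsilon)$ samples and $q$ queries. Apply the lemma with $\gamma=0.01$. Replace each $\mathcal D$ by the distribution that samples from $\mathcal D$ with probability $4\epsilon$ and otherwise returns the origin. Under $\mathsf{NO}$, the function is then $\epsilon$-far with probability at least $0.99$. So the tester's acceptance probabilities differ by at least $1/3-0.01$.

By Markov's inequality, more than $k$ samples come from $\mathcal D$ with probability less than $0.1$. This event is independent of the instance. Hence the difference is at most $0.1+0.21$, a contradiction. ∎

*Proof of the testing bound in Theorem 1.2.* Use the $d$ probes of Lemma 3.1 with $k=\lfloor\sqrt{0.4d}\rfloor$. The draws are distinct, and hence independent, except with probability at most $k^2/(2d)\le0.2$. Now apply Corollary 4.1. The matching example is in Appendix A. ∎

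*Proof of Theorem 1.3.* Consider one analytic piece, and a coordinate $l$ with $\partial P/\partial x_l\ne0$ at $(\theta_0,x_0)$. Locally the zero set of $P$ is a graph $x_l=\tau(\theta,a)$. Here $a$ consists of the other coordinates and ranges over a small ball, and $\tau$ is definable and analytic. Each $a$ gives a probe, along a line parallel to $e_l$. Its gradient is a nonzero multiple of $\nabla_\theta P$ at the corresponding zero. So these gradients depend analytically on $a$, and they generate the span of the piece.

Let $E_1,\dots,E_p$ be the spans of the pieces, and put
$$r_i=\dim(E_1+\dots+E_i)-\dim(E_1+\dots+E_{i-1}).$$
We can greedily choose $r_i$ probes from piece $i$, for every $i$, so that all $d$ of them are independent. Discard the pieces with $r_i<d/(2p)$. The remaining $r_i$ sum to some $d'\ge d/2$.

A nonzero analytic function on a connected open set vanishes only on a null set. Applying this to a Gram determinant shows that *almost every* choice of $r_i$ probes from each remaining piece is independent.

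Let $M_0$ be large, and form a list by taking $r_iM_0$ random probes from each remaining piece. Almost surely, any set of entries with at most $r_i$ from piece $i$, for every $i$, is independent. Fix such a list, and draw
$$k=\lfloor p^{-2p/d}d'/30\rfloor$$
entries from it. Piece $i$ receives more than $r_i$ draws with probability at most
$$\binom{k}{r_i+1}\Big(\frac{r_i}{d'}\Big)^{r_i+1}\le\Big(\frac{ek}{d'}\Big)^{r_i+1}\le\big(0.1\,p^{-2p/d}\big)^{r_i+1}\le\frac{0.1}{p}.$$
For large $M_0$, an entry is drawn twice with probability at most $0.1$. So $\alpha\le0.2$, and Corollary 4.1 gives the first statement.

If $p=1$, take $k=d$ instead. Only a repeated entry can now violate independence, so $\alpha\to0$ as $M_0\to\infty$. The second statement follows from the Gluing Lemma, applied with $\gamma/4$ in place of $\gamma$. ∎

## 5 Replacing Samples by Queries

### 5.1 A List of Partial Functions

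We need the following form of vertical decomposition. We include a proof because we use property (iii).

**Lemma 5.1.** *Let $(A_z)_{z\in Z}$ be a definable family of subsets of $\mathbb{R}^d$. There are an integer $\Gamma\ge1$ and sets $\mathrm{Cert}(\theta,S)\subseteq Z$, for $\theta\in\mathbb{R}^d$ and finite $S\subseteq Z$, such that:*

- *(i) If $z\in\mathrm{Cert}(\theta,S)$, then $\theta\in A_z$.*
- *(ii) If $z\in S$ and $\theta\in A_z$, then $z\in\mathrm{Cert}(\theta,S)$.*
- *(iii) For each $\theta$ and $S$ there are at most $2d$* pivots *in $S$ such that $\mathrm{Cert}(\theta,S')=\mathrm{Cert}(\theta,S)$ for every $S'\subseteq S$ containing them.*
- *(iv) For fixed $S$, the set $\mathrm{Cert}(\theta,S)$ takes at most $(\Gamma|S|+2)^{2d}$ values as $\theta$ varies.*

*If each $A_z$ is given by one strict or weak affine inequality, we may take $\Gamma=1$.*

*Proof.* We use induction on $d$. We allow the family to depend definably on auxiliary parameters, with $\Gamma$ independent of them. For $d=0$, let $\mathrm{Cert}=\{z:A_z\ne\emptyset\}$.

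For $d\ge1$, write $\theta=(u,t)$ with $t\in\mathbb{R}$. By (O2), each fiber $\{t':(u',t')\in A_z\}$ has at most $\Gamma_1$ boundary points, for some constant $\Gamma_1\ge 1$. Let $b_{z,j}(u')$ be the $j$th smallest, when it exists. We define a set $I(u')$ in one of two ways.

- If $t=b_{z,j}(u)$ for some $z\in S$ and some $j$, choose such a pair and put $I(u')=\{b_{z,j}(u')\}$.
- Otherwise, among the functions $b_{z,j}$ with $z\in S$, choose those nearest to $t$ from below and from above at $u$. Use $\pm\infty$ if there is none. Let $I(u')$ be the open interval between their values at $u'$.

Break ties by the lexicographic order on pairs $(z,j)$. Put $I(u')=\emptyset$ where a chosen function is undefined. There are at most $(\Gamma_1|S|+2)^2$ possible choices. Each uses at most two elements of $S$, and it is unchanged when other elements are deleted.

Let $A'_z=\{u':\{u'\}\times I(u')\subseteq A_z\}$. This is a definable family in $\mathbb{R}^{d-1}$, with the chosen pairs as auxiliary parameters. Since $t\in I(u)$, the relation $u\in A'_z$ implies $\theta\in A_z$. For $z\in S$ the converse also holds, because $I(u)$ is either a point or an interval free of boundary points of the fiber. Define $\mathrm{Cert}(\theta,S)$ to be the set given by induction for $(A'_z)$, $u$ and $S$. Properties (i)–(iv) follow.

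In the affine case we may take $\Gamma_1=1$, and the chosen boundary functions are affine. Write the inequality for $A_z$ as $at'+g(u')>0$ or $at'+g(u')\ge0$. We redefine $A'_z$ as follows.

- If $a=0$, keep the inequality.
- If $I$ is a point, substitute that point for $t'$.
- Otherwise use $ab(u')+g(u')\ge0$, where $b$ is the lower endpoint of $I$ if $a>0$ and the upper endpoint if $a<0$. If that endpoint is infinite, use $0>0$.

At $u'=u$ this agrees with the earlier definition, which is all the argument used. Each $A'_z$ is again given by one affine inequality, so $\Gamma=1$ throughout. ∎

We regard a partial function as a set of *labeled points* $(x,b)$. For such a set $H$, let
$$\mathrm{err}(H)=\Pr_{x\sim\mathcal D}\big[(x,f(x))\notin H\big].$$

**Lemma 5.2. (List Lemma)** *For a class as in Theorem 1.1 there is a constant $\Lambda\ge2$ with the following property. Every sequence $X$ of $k$ points determines a list $\mathcal H$ of at most $(\Lambda k+2)^{2d}$ partial functions. For every $f\in\mathfrak C$, some $H_f\in\mathcal H$ is contained in the graph of $f$ and satisfies*
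$$\mathbb E_{X\sim\mathcal D^k}[\mathrm{err}(H_f)]\le \frac{2d}{k+1}.$$
*In the affine case we may take $\Lambda=4s$.*

*Proof.* Apply Lemma 5.1 to the sets $A_{(x,b)}=\{\theta\in\Theta:f_\theta(x)=b\}$, with $S=X\times\{\pm1\}$. Let $\mathcal H$ consist of the sets $\mathrm{Cert}(\theta,S)$, and put $\Lambda=2\Gamma$. For $f=f_\theta$, take $H_f=\mathrm{Cert}(\theta,S)$. It is contained in the graph of $f$ by (i).

Given $k+1$ points, by (iii) there are at most $2d$ positions whose deletion changes $H_f$. By (ii), deleting any other point $x$ leaves $(x,f(x))$ in $H_f$. The bound on the expectation follows by symmetry.

In the affine case, associate with each $x$ the $4s$ inequalities that compare its $s$ affine functions to zero using $>$, $\ge$, $<$ and $\le$. Let $S$ consist of the inequalities of the points of $X$. Put $(x,b)$ in the partial function when the inequalities of $x$ that lie in $\mathrm{Cert}(\theta,S)$ determine all $s$ signs, and those signs give the label $b$. The same argument applies. ∎

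### 5.2 The Algorithm

The algorithm has parameters $k\geq 1$ and $t\ge2$. Put $\lambda=\Lambda k+2\ge4$. We maintain a weight on each member of $\mathcal H$. A labeled point is *popular* if the members containing it carry at least a $1/\lambda$ fraction of the total weight.

1. Draw $k$ samples, form $\mathcal H$, and give each member weight $1$.
2. For $j=1,\dots,k$:
   - (a) While some set of at most $t$ popular labeled points is consistent with no member of $\mathfrak C$, query those points. If all their labels are correct, abort. Otherwise give weight $0$ to every member containing one of the incorrect ones.
   - (b) Let $G_j$ be the set of popular labeled points.
   - (c) Draw a sample $x_j$ and query it. If $(x_j,f(x_j))\notin G_j$, record a *miss* and divide by $\lambda$ the weight of every member that does not contain $(x_j,f(x_j))$.
3. Output $G=G_j$ for a uniform $j\in[k]$.

The algorithm also aborts as soon as the total weight falls below $\lambda^{-k}$. All sets involved are definable, so by (O4) its choices can be made measurably.

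**Lemma 5.3.** *On every input, the algorithm uses at most $2k$ samples and $O(t\lambda(d+k)\log\lambda)$ queries. If $f\in\mathfrak C$, it never aborts and $\mathbb E[\mathrm{err}(G)]\le8d/k$.*

*Proof.* The total weight starts at no more than $\lambda^{2d}$ and never increases. Each iteration of (a) either aborts or multiplies it by at most $1-1/\lambda$. This gives the query bound.

Let $f\in\mathfrak C$, and let $u$ count the rounds with $(x_j,f(x_j))\notin H_f$. By the List Lemma, $\mathbb E[u]\le2d$. Step (a) always finds an incorrect label, and it never affects $H_f$. The weight of $H_f$ therefore stays at least $\lambda^{-u}\ge\lambda^{-k}$, so the algorithm does not abort.

Each miss multiplies the total weight by at most $2/\lambda\le\lambda^{-1/2}$. If there are $\nu$ misses, then $\lambda^{-u}\le\lambda^{2d-\nu/2}$. Hence $\mathbb E[\nu]\le4d+2\,\mathbb E[u]\le8d$. Since $x_j$ is independent of $G_j$, we have $\mathbb E[\mathrm{err}(G)]=\mathbb E[\nu]/k$. ∎

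*Proof of Theorem 1.1.* For learning, take $t=2$ and $k=\lceil24d/\epsilon\rceil$. Step (a) ensures that $G$ never gives a point both labels. Output $G$, extended by $1$ where it is undefined. By Markov's inequality, its error is at most $\epsilon$ with probability at least $2/3$.

For testing, take $k=\lceil640d/\epsilon\rceil$. Take $t=O((\mathrm{VC}(\mathfrak C)+1)\epsilon^{-1}\log(1/\epsilon))$, large enough for the $\epsilon$-net theorem [4] to give $(\epsilon/4)$-nets of size $t$. Reject if the algorithm aborts. Otherwise draw and query $O(1/\epsilon)$ further samples. Accept if at most an $\epsilon/4$ fraction of the resulting labeled points lie outside $G$.

If $f\in\mathfrak C$, then $\mathrm{err}(G)\le\epsilon/8$ with probability at least $0.9$. A Chernoff bound gives completeness.

For soundness, suppose that $\mathrm{err}(G)\le\epsilon/2$. Let $\mathcal D'$ be $\mathcal D$ conditioned on $Y=\{x:(x,f(x))\in G\}$. The sets $\{x:g(x)\ne f(x)\}$, for $g\in\mathfrak C$, form a system of VC dimension $\mathrm{VC}(\mathfrak C)$. So some $t$ points of $Y$ meet every such set whose $\mathcal D'$-mass exceeds $\epsilon/4$. By step (a), some $g\in\mathfrak C$ agrees with $f$ on these points. Then $\mathrm{dist}_{\mathcal D}(f,g)\le3\epsilon/4$.

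Thus, if $f$ is $\epsilon$-far and the algorithm does not abort, then $\mathrm{err}(G)>\epsilon/2$. A Chernoff bound gives soundness.

In the affine case, $\lambda=O(sd/\epsilon)$. Every labeling of a sequence $X$ by a member of $\mathfrak C$ is contained in a member of its list. So $V=\mathrm{VC}(\mathfrak C)$ satisfies $2^V\le(4sV+2)^{2d}$, and $V=O(d\log(2sd))$. The query bound in Lemma 5.3 is therefore $\mathrm{poly}(d,s,1/\epsilon)$. ∎

## 6 Applications

For sigmoid networks we use the following consequence of Fefferman's uniqueness theorem.

**Theorem 6.1. (Fefferman [16])** *For every fully connected $\tanh$ architecture, there is a nonempty open set of parameter vectors on which the computed real-valued function determines the weights and biases, up to permutations of units and sign changes.*

*Proof of Corollary 1.1.* Each class is definable with $O(d)$ parameters. So Theorem 1.1 gives the upper bounds, and (O5) gives finite VC dimension. We check the remaining hypothesis of Theorem 1.3.

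**Item 1.** Let $\theta$ be the coefficient vector. For halfspaces, let $\theta_0$ represent the polynomial $x_n$. For degree $t$, let it represent $x_n-x_1^t$. In both cases take the piece at the origin. A vector is orthogonal to its span exactly when the corresponding polynomial vanishes on the piece. Such a polynomial is divisible by the chosen one, and by comparing degrees it is a scalar multiple. So the rank is $n$ in the first case and $\binom{n+t}{t}-1$ in the second.

**Item 2.** There is a single piece of rank $d$, as we show in Appendix A.

**Item 3.** Fix distinct unit vectors $u_1,\dots,u_\ell$. Consider the intersection of the halfspaces $\langle w_i,x\rangle\le1$, with $w_i$ near $u_i$. Near $x=u_i$ all the other constraints hold strictly. This gives a piece with $P=1-\langle w_i,x\rangle$, whose span is the full $n$-dimensional space of the parameter $w_i$. So $p=\ell$ pieces have rank $d=n\ell$, and $p^{-2p/d}=\ell^{-2/n}\ge1/4$.

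**Item 4.** Reserve one unit in each hidden layer to carry $x_n$. The class then contains the signs of
$$P(\theta,x)=A\,g(x_n)-N(\theta,a),\qquad a=(x_1,\dots,x_{n-1}).$$
Here $g$ is an iterate of $\tanh$, $A$ is any constant, and $N$ is the fully connected network on the remaining units. The network $N$ has $m\ge d/3$ parameters.

Let $\theta$ range over the open set of Theorem 6.1 for $N$. Let $r$ be the largest dimension of $\mathrm{span}\{\nabla_\theta N(\theta,a):a\in\mathbb{R}^{n-1}\}$. Suppose it is attained at $\theta_0$ by the points $a_1,\dots,a_r$. Near $\theta_0$, the common level set of $N(\cdot,a_1),\dots,N(\cdot,a_r)$ is a connected manifold of dimension $m-r$. By the maximality of $r$, every $N(\cdot,a)$ has zero derivative along this manifold. Theorem 6.1 then forces $r=m$.

By analyticity, the span is unchanged if $a$ is restricted to any nonempty open set. For large $A$, the function $P(\theta_0,\cdot)$ has a zero, and $\partial P/\partial x_n>0$ there. This gives a single piece of rank $m$.

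**Item 5.** Put $h=\lfloor n/2\rfloor$ and $\ell=L(n-h-1)$. In each layer, use $h$ units to carry $x'=(x_1,\dots,x_h)$ and one unit to carry a running sum. When $x'$ has positive coordinates, the network can compute
$$1-\sum_{i=1}^{\ell}\mathrm{ReLU}\big(1+A(\langle w_i,x'\rangle-1)\big).$$
Take $w_i$ near $u_i$, where the $u_i\in\mathbb{R}^h$ are distinct unit vectors with positive coordinates. For large $A$, only the $i$th term is nonzero near $x'=u_i$, and the output there is $A(1-\langle w_i,x'\rangle)$. As in item 3, we get $\ell$ pieces of total rank $h\ell=\Theta(Ln^2)$. Finally, $\ell\le16^h$, so $\ell^{-2/h}\ge1/256$. ∎

## A Missing Proofs

*Proof of the last statement of Theorem 1.2.* Partition $\mathbb{R}$ into intervals $I_1,\dots,I_d$ of positive length. For $\theta\in\mathbb{R}^d$, define $f_\theta(a,t)=\mathrm{sgn}(t-\theta_i)$ when $a\in I_i$. This family on $\mathbb{R}^2$ is identifiable. The tester queries its samples and rejects if they are inconsistent with the class.

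Suppose $f$ is $\epsilon$-far. In column $I_i\times\mathbb{R}$, let $p_i(s)$ be the mass of positive points with $t<s$. Let $n_i(s)$ be the mass of negative points with $t\ge s$. Put $\delta_i=\inf_s(p_i(s)+n_i(s))$, so that $\sum_i\delta_i\ge\epsilon$.

If $\delta_i>0$, then $s_i=\sup\{s:p_i(s)\le\delta_i/2\}$ is finite. The positive points with $t\le s_i$ have mass at least $\delta_i/2$. Since $p_i$ is left-continuous, so do the negative points with $t\ge s_i$. One sample from each of these two sets causes rejection.

Draw a Poisson number of samples with mean $k=20\sqrt d/\epsilon$. Column $i$ yields such a pair with probability at least $(1-e^{-k\delta_i/2})^2$, independently of the other columns. If some $k\delta_i\ge8$, this probability exceeds $0.9$. Otherwise each of these probabilities is at least $(k\delta_i/10)^2$. By Cauchy–Schwarz they then sum to at least $4$, so some column succeeds with probability at least $1-e^{-4}$. Truncating the number of samples at $10k$ loses at most $0.1$. ∎

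*Proof of item 2 of Corollary 1.1.* By identifiability, at most two parameters give a polynomial that does not change sign. The map $\theta\mapsto P(\theta,\cdot)/\|P(\theta,\cdot)\|$, with the norm taken on coefficient vectors, is smooth and injective. So its derivative has rank $d$ somewhere in every nonempty open set. We may therefore choose $\theta_0$ such that this derivative has rank $d$, the polynomial $P_0=P(\theta_0,\cdot)$ changes sign, and $P_0$ has the largest degree in the family.

The zero set of $P_0$ has dimension $n-1$, because $P_0$ changes sign. Since $P_0$ is irreducible, any polynomial that vanishes on an $(n-1)$-dimensional part of this set is divisible by $P_0$ [5, Section 4.5]. In particular, a nonzero partial derivative of $P_0$ cannot vanish on the whole zero set. So $P_0$ has a zero $x_0$ with nonzero gradient, which gives an analytic piece.

Suppose $v$ is orthogonal to the span of this piece. Then the polynomial $\langle v,\nabla_\theta P(\theta_0,\cdot)\rangle$ vanishes on the piece, and so is divisible by $P_0$. Its degree is at most that of $P_0$, so it is a scalar multiple of $P_0$. The derivative of the normalized map in direction $v$ is then zero, which forces $v=0$. Hence the piece has rank $d$. ∎
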